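\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\xs}{\mathbf{x}_*}
\newcommand{\Lt}[1]{\Vert #1\Vert_{L^2}}
\newcommand{\ph}[1]{\Vert #1\Vert_{\varphi}}

\begin{document}
\begin{center}
{\bf\Large A short convergence proof for generalized EXTRA\\[3pt]
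stochastic gradient Langevin dynamics}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Generalized EXTRA stochastic gradient Langevin dynamics lets a network of agents
sample a posterior distribution while the data stay local. G\"urb\"uzbalaban,
Islam, Wang and Zhu introduced it and gave explicit 2-Wasserstein bounds for
strongly log-concave targets. We derive their bounds from one stability estimate,
whose proof consists of four one-step inequalities and a contraction. The original
statement needs two corrections, as we show by counterexamples: the matrix $B$ in
the dual update must satisfy a positivity condition, and the stated burn-in time is
too short. With these corrections we recover both inequalities, with their original
constants and on the whole original range of parameters, for the standard choices
of $B$. For the other symmetric $B$ that satisfy the positivity condition, one
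constant acquires an explicit extra term, which vanishes for small stepsizes. Our
estimate holds from the first iteration, and its limit does not depend on the
initialization or on the local gradients at the minimizer.
\end{abstract}

\section{Introduction}

In decentralized Bayesian inference, $N\geq2$ agents want to sample from a density
$\pi\propto e^{-f}$ on $\R^d$, where $f=\sum_{i=1}^Nf_i$. Agent $i$ knows only
$f_i$ and talks only to its neighbors in a connected graph. Wasserstein guarantees
for decentralized stochastic gradient Langevin dynamics (DE-SGLD) were obtained in
\cite{GGHZ21}. G\"urb\"uzbalaban, Islam, Wang and Zhu \cite{GIWZ24} added a dual
variable, taken from the EXTRA method \cite{SLWY15} and its generalization
\cite{Jak19}, to compensate for the differences between the $f_i$. Their main
theorem bounds the distance to $\pi$ of the averaged and of the individual iterates.
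Its proof passes through eight lemmas, an auxiliary theorem and three corollaries,
and treats three spectral regimes separately. The closest later work that we know
is \cite{BGKZZ25}, which analyzes gradient tracking on time-varying graphs through
a cycle of four gains and does not cover the general dual update. This note makes
the following contributions.

First, we give a short proof of the bounds of \cite{GIWZ24}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:orig}). We compare the algorithm
with a process in which every agent receives the network average of the gradients.
After a change of variables, the dual update contains neither gradients nor noise:
it only accumulates the disagreement between the agents. Four one-step inequalities
then bound the dual error, and a contraction bounds the primal error. We use no
lemma of \cite{GIWZ24}. The only results we quote are a textbook inequality for
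convex functions and the bound of \cite{DK19} for the centralized Langevin
algorithm, which \cite{GIWZ24} also quotes.

Second, we show that the theorem is false exactly as printed
(Proposition~\ref{prop:counter}). Its hypotheses allow matrices $B$ for which the
iterates diverge, and even for $B=0$ its inequalities can fail after the stated
burn-in time. Section~\ref{sec:comparison} says precisely how our statement
relates to the printed one.

Finally, when the local gradients at the minimizer are large, the bound of
\cite{GIWZ24} stays large for all time. In our bound their contribution decays
geometrically, which is the effect EXTRA is designed to have.

Several ingredients come from earlier work. The comparison with a centralized
chain follows \cite{GGHZ21,GIWZ24}. Small-gain arguments in weighted supremum
norms appear in \cite{NOS17,Jak19,GIWZ24}, and our change of variables builds on
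the primal-dual form in \cite[Section~III-C]{Jak19}. Centering a sector condition
and summing dissipation inequalities are standard in control theory \cite{Zam66};
see \cite{LRP16,SVL20} for their use in optimization. The last step of the
stability proof is the contraction property of decentralized gradient descent,
which is developed systematically in \cite{LM25}.

\section{Preliminaries and Background}

\paragraph{Notations.}
We write $\Vert\cdot\Vert$ for Euclidean and operator norms,
$\Lt{Y}=(\E\Vert Y\Vert^2)^{1/2}$, $\Law(Y)$ for the law of $Y$, and $\Wass$ for
the 2-Wasserstein distance. The symbols $\vee$ and $\wedge$ denote maximum and
minimum. In one-step relations we often drop the index $k$ and write $y^+$ for
$y^{(k+1)}$.

\paragraph{Decentralized setting.}
For $x=(x_1,\ldots,x_N)\in\R^{Nd}$ let $\overline{x}=\frac1N\sum_ix_i$ and
$F(x)=\sum_if_i(x_i)$. An $N\times N$ matrix acts on $\R^{Nd}$ through its
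Kronecker product with $I_d$, and a scalar added to a matrix means that multiple
of the identity. Put $J=\frac1N1_N1_N^T$ and $P=I-J$. The range $\HH$ of $P$
consists of the vectors whose blocks sum to zero. If $x_*$ minimizes $f$ and
$\xs=(x_*,\ldots,x_*)$, then $\nabla F(\xs)\in\HH$.

\paragraph{Strong convexity and smoothness.}
Suppose that $F$ is $\mu$-strongly convex and $L$-smooth. For a stepsize $\eta$,
let
\[
\kappa=\frac{L}{\mu},\qquad \alpha=\eta\mu,\qquad \ell=\frac{\eta(L+\mu)}{2},
\qquad c=\frac{\eta(L-\mu)}{2}=\ell-\alpha .
\]
By \cite[Theorem~2.1.12]{Nes04}, the vector $b=\nabla F(x)-\nabla F(y)$ satisfies
$\Vert b\Vert^2+\mu L\Vert x-y\Vert^2\leq(L+\mu)\langle b,x-y\rangle$. Completing
the square gives the sector condition
\begin{equation}\label{eq:sector}
\eta\left(\nabla F(x)-\nabla F(y)\right)=\ell(x-y)+G(x,y),\qquad
\Vert G(x,y)\Vert\leq c\Vert x-y\Vert .
\end{equation}

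\section{EXTRA Langevin Algorithms}

Let $W$ be a symmetric doubly stochastic matrix with eigenvalues
$1=\lambda_1^W>\lambda_2^W\geq\cdots\geq\lambda_N^W>-1$. For $h\in(0,1/2]$ put
$\Lambda=I-W$ and $\Wt=hI+(1-h)W$. The algorithm of \cite{GIWZ24} is
\begin{align}
x^{(k+1)}&=\Wt x^{(k)}-\eta\left(\nabla F(x^{(k)})+v^{(k)}\right)+\zeta^{(k)},
\label{eq:x}\\
v^{(k+1)}&=v^{(k)}-h\Lambda\left(v^{(k)}+\nabla F(x^{(k)})-Bx^{(k)}
-\zeta^{(k)}/\eta\right).\label{eq:v}
\end{align}
Here $B\in\R^{N\times N}$ and
$\zeta^{(k)}=-\eta\xi^{(k)}+\sqrt{2\eta}\,w^{(k+1)}$, where $\xi^{(k)}$ is the
error of the stochastic gradient and $w^{(k+1)}$ is a standard Gaussian vector
independent of $\xi^{(k)}$ and of the past. The initial values are square
integrable and $v^{(0)}\in\HH$; for instance $v^{(0)}=0$. Then $v^{(k)}\in\HH$
for all $k$.

\begin{assumption}\label{as:f}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu<L$.
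\end{assumption}

\begin{assumption}\label{as:noise}
Given the past up to $(x^{(k)},v^{(k)})$, the errors
$\xi_1^{(k)},\ldots,\xi_N^{(k)}$ are independent and centered. Moreover,
$\E\Vert\xi_i^{(k)}\Vert^2\leq\sigma^2$.
\end{assumption}

Hence the blocks $\zeta_i^{(k)}$ are pairwise orthogonal in $L^2$, and
$\E\Vert\zeta_i^{(k)}\Vert^2\leq\eta S$ with $S:=\eta\sigma^2+2d$.

\begin{assumption}\label{as:mix}
(1) $\Wt\succ0$, and $B$ is symmetric with $1_N$ as an eigenvector.

(2) The restriction $M$ of $I-\Wt+\eta B$ to $\HH$ is positive definite.
\end{assumption}

The condition on $B$ in (1) is the one in \cite{Jak19}. The text of \cite{GIWZ24}
asks for constant column sums and its proof uses constant row sums, and symmetry
reconciles the two. Nonsymmetric $B$ is treated in Remark~\ref{rem:nonsym}.
Condition (2) is not in \cite{GIWZ24}. It holds for every $B\succeq0$, and
Proposition~\ref{prop:counter}(a) shows that it cannot be dropped.

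\section{Convergence Analysis}

Let $\rho\in(0,1)$ be the second largest eigenvalue of $\Wt$, denoted
$\overline{\gamma}_{\Wt}$ in \cite{GIWZ24}, and let $\gamma=1-\rho$. The remaining
constants are in Table~\ref{tab}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:mix} hold, and suppose that
\begin{equation}\label{eq:hyp}
0<h\leq\frac{1}{\gamma_1\gamma_2},\qquad 0<\eta\leq\eta_0\wedge1 .
\end{equation}
Then, for every $K\geq0$,
\begin{align}
\Wass\big(\Law(\overline{x}^{(K)}),\pi\big)
&\leq(1-\mu\eta)^K\,\Wass\big(\Law(\overline{x}^{(0)}),\pi\big)
+\sqrt{\eta}\,\mathcal{E}(R_K),\label{eq:main1}\\
\frac1N\sum_{i=1}^N\Wass\big(\Law(x_i^{(K)}),\pi\big)
&\leq(1-\mu\eta)^K\,\Wass\big(\Law(\overline{x}^{(0)}),\pi\big)
+\sqrt{\eta}\,\mathcal{E}(R_K)+\frac{\rho^K}{\sqrt N}\Lt{x^{(0)}},\label{eq:main2}
\end{align}
where $R_K:=R_\infty+(100\,\Gamma V)^2\theta^{2K}$ and
\[
\mathcal{E}(R):=\frac1\mu\left(\frac{4L^2R\eta}{N(1-\rho)^2}
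+\frac{4L^2\sigma^2\eta+8L^2d}{1-\rho^2}\right)^{1/2}
+\frac{\sigma}{\sqrt{\mu N}}+\frac{1.65L}{\mu}\sqrt{\frac dN}.
\]
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}l@{}}
\toprule
\emph{Constants in the hypotheses, from \cite{GIWZ24} (where $g$ is called
$\gamma_{\Wt}$)}\\
\midrule
$g=\rho^2$ if $\rho^2<\frac12$;\quad
$g=\frac{\rho^2(\rho^2-1/2)}{1-\rho^2}$ if $\frac12\leq\rho^2\leq\frac23$;\quad
$g=\frac{(1-\rho^2)(3\rho^2-2)}{3\rho^2-1}$ if $\rho^2>\frac23$\\
$\overline{\gamma}_W=|\lambda_2^W|\vee|\lambda_N^W|$,\qquad
$\overline{\gamma}_{I-W}=1-(|\lambda_2^W|\wedge|\lambda_N^W|)$\\
$\gamma_1=\frac1g\big(\frac1L+2+\frac1{L\mu}\big)$,\qquad
$\gamma_2=\frac{12(L^2+L\Vert B\Vert^2)}
{(1-\overline{\gamma}_W)(1-\overline{\gamma}_{I-W}^2)}
\Big(1+\frac{4L^2}{N^2\mu}\big(1+\frac{2+2L}{\mu}\big)\Big)$\\
$A=\big(\kappa-1+\frac{g}{2(1+1/\kappa)}\big)\frac{4L^2}{N^2}
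\big(1+\frac{2+2L}{\mu}\big)$,\qquad
$\eta_0=\frac{g}{6(L+\mu)\vee2A}$\\
\midrule
\emph{Constants in the conclusion}\\
\midrule
$\beta=h\lambda_{\min}(M)$,\qquad $\ep=h(1+\eta\Vert B\Vert)$,\qquad
$r=\alpha\wedge\beta$,\qquad $\theta=1-r/40$\\
$\chi\geq1$ is the least number such that
$hM\preceq\frac{\chi\beta}{\gamma}(I-\Wt)$ on $\HH$,\qquad
$\Gamma^2=\chi\vee\frac{\ep}{\alpha}$\\
$V=\Lt{v^{(0)}+\nabla F(\xs)}+(L+h\Vert B\Vert)\Lt{x^{(0)}-\xs}$,\qquad
$R_\infty=\gamma NS\big(\frac{\chi}{\eta_0}-\frac1\eta\big)\vee0$\\
\bottomrule
\end{tabular}
\caption{The constants of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

The term $R_\infty$ is zero whenever $\chi\eta\leq\eta_0$. This covers two cases.
\begin{itemize}
\item \emph{The standard choices of $B$, at every admissible stepsize.} If
$M=a(I-\Wt)+a'I$ with $a,a'\geq0$, then $\lambda_{\min}(M)=a\gamma+a'$ and
$\chi=1$. This includes $B=\Wt/\eta$ (EXTRA SGLD), $B=0$ (gradient tracking),
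$B=bI$ with $b>0$, and $B=b\Wt$ with $0\leq b\leq1/\eta$. In particular it
includes every choice named in \cite{GIWZ24}.
\item \emph{Every $B$ as in Assumption~\ref{as:mix}(1), at small stepsizes.} If
$\eta\Vert B\Vert\leq\gamma/2$, then $\frac{\gamma}{2}I\preceq M\preceq\frac32(I-\Wt)$.
So Assumption~\ref{as:mix}(2) holds, $\chi\leq3$, and $\eta\leq\eta_0/3$ suffices.
\end{itemize}

\section{Comparison with the Original Statement}\label{sec:comparison}

The main theorem of \cite{GIWZ24} imposes \eqref{eq:hyp} together with further
upper bounds on $h$ and $\eta$ that we do not need. It asserts that, for
$K\geq K_0$,
\begin{align}
\Wass\big(\Law(\overline{x}^{(K)}),\pi\big)&\leq\Xi_K:=
\mathcal{T}_K+(1-\mu\eta)^K\,\Wass\big(\Law(\overline{x}^{(0)}),\pi\big)
+\sqrt\eta\,\mathcal{E}_1,\label{eq:orig1}\\
\frac1N\sum_{i=1}^N\Wass\big(\Law(x_i^{(K)}),\pi\big)&\leq
\Xi_K+\frac{\eta D_1}{\sqrt N}+\sqrt\eta D_2
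+\frac{2\rho^K}{\sqrt N}\Lt{x^{(0)}}.\label{eq:orig2}
\end{align}
Here, with $\mu'=\mu(1-\eta L/2)$ and $R=R_h+R_h'$,
\begin{gather*}
\mathcal{E}_1=\left(\frac{\eta}{\mu'}+\frac{(1+\eta L)^2}{\mu'^2}\right)^{1/2}
\left(\frac{4L^2R\eta}{N(1-\rho)^2}
+\frac{4L^2\sigma^2\eta+8L^2d}{1-\rho^2}\right)^{1/2}
+\frac{\sigma}{\sqrt{\mu'N}}+\frac{1.65L}{\mu}\sqrt{\frac dN},\\
\mathcal{T}_K=\left(\frac{\rho^{2K}-(1-\eta\mu')^K}{\rho^2-1+\eta\mu'}\right)^{1/2}
\frac{2L\rho}{\sqrt N}\Lt{x^{(0)}},\\
D_1=\frac{2\sqrt{2R}}{1-\rho}+\frac{2\sigma}{\sqrt{1-\rho^2}},\qquad
D_2=2\sqrt{\frac{2d}{1-\rho^2}}.
\end{gather*}
The constants $R_h$, $R_h'$ and $K_0$ are defined in \cite[Section~6.1]{GIWZ24}.
They involve a parameter $\delta$ with
$0<1-\delta^2\leq\frac{\eta\mu'}{2}\wedge
\frac h4(1-\overline{\gamma}_W)(1-\overline{\gamma}_{I-W})$. All the summands of
$R$ are nonnegative, and the one called $\eta\delta^2C_3$ there gives
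$R\geq L^2S/(N\mu)>0$. Since $\mathcal{E}(R)\leq\mathcal{E}_1$ and
$\theta^K\leq e^{-rK/40}$, Theorem~\ref{thm:main} has the following immediate
consequence.

\begin{corollary}\label{cor:orig}
Under the hypotheses of Theorem~\ref{thm:main}, the inequalities
\eqref{eq:orig1} and \eqref{eq:orig2} hold for every $K\geq0$ with $R=R_K$. They
hold with $R=R_h+R_h'+R_\infty$ for every
\[
K\geq K_*:=\left(\frac{40}{r}\log\frac{100\,\Gamma V}{\sqrt{R_h+R_h'}}\right)\vee0 .
\]
In particular, if $\chi\eta\leq\eta_0$, they hold for $K\geq K_*$ with exactly the
constants of \cite{GIWZ24}.
\end{corollary}

The proof in \cite{GIWZ24} needs $\delta^{2K_0}$ to fall below a given ratio. This
calls for $K_0$ of order $(1-\delta^2)^{-1}$ times a logarithm, and the printed
formula for $K_0$ lacks the logarithm. For $B\succeq0$ we have
$r\geq2(1-\delta^2)$, so $K_*$ is at most $20(1-\delta^2)^{-1}$ times a logarithm.
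The next result shows that neither of our two corrections can be omitted.

\begin{proposition}\label{prop:counter}
(a) Let $d=1$, $\sigma=0$, $f_i(x)=\mu x^2/2$ and $v^{(0)}=0$, and let
Assumption~\ref{as:mix}(1) hold. If $M$ has a negative eigenvalue, then for some
deterministic $x^{(0)}$ the left side of \eqref{eq:orig2} is unbounded in $K$.
This happens for some parameters that satisfy all the hypotheses of \cite{GIWZ24}.

(b) There are instances with $B=0$ that satisfy all the hypotheses of
\cite{GIWZ24} and in which both \eqref{eq:orig1} and \eqref{eq:orig2}, with
$R=R_h+R_h'$, fail for some $K\geq K_0$.
\end{proposition}

We do not decide whether $R_\infty$ can be removed for nonstandard $B$ when
$\eta>\eta_0/\chi$. We also make no claim when $M$ is singular, or for
nonsymmetric $B$ beyond Remark~\ref{rem:nonsym}.

\section{Proof of the Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

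The proofs of the four lemmas below are in the appendices. The hypotheses
\eqref{eq:hyp} enter only through the first one. Put
\[
\psi=\frac{\kappa-1}{\kappa+1},\qquad\omega=1\vee\frac{\chi\eta}{\eta_0},\qquad
\nu^2=\frac{\eta NS}{1-\rho^2},\qquad\tau_k=\frac{\eta V}{\gamma}\theta^k,\qquad
\varphi_k^2=\nu^2+\frac{\eta^2R_k}{\gamma^2}.
\]

\begin{lemma}\label{lem:par}
We have $\ell\leq\frac{\gamma}{6}\wedge\frac1{24}$ and
$\Vert hM\Vert\leq\ep\leq\frac{\gamma}{22\kappa}$. On $\HH$ we have
$W\succeq-\frac1{22}I$, $\Vert W\Vert\vee\Vert W-\ell\Vert\leq\rho$ and
$\Vert hM-\ell\Vert\leq\gamma/6$. Moreover, $\chi\beta\leq r\Gamma^2$ and
\begin{equation}\label{eq:Gc}
\Gamma c\leq\sqrt{\omega\psi}\left(\frac{\gamma}{6}\wedge
\frac{\sqrt{\alpha\gamma N}}{4}\right).
\end{equation}
\end{lemma}

Fix $K$. We measure sequences of random vectors by
\[
\ph{y}:=\max_{0\leq k\leq K}\Lt{y^{(k)}}/\varphi_k ,
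\]
which is finite for all the sequences below. The definition of $R_k$ gives
\begin{equation}\label{eq:phi}
\varphi_k\geq\sqrt\omega\,\nu,\qquad\varphi_k\geq100\,\Gamma\tau_k,\qquad
\varphi_{k+1}\geq\theta\varphi_k .
\end{equation}

\subsubsection{The error system and its stability}

Since $\Lambda$ is invertible on $\HH$, we can define
$Q^{(k)}=\eta\Lambda^{-1}(v^{(k)}+\nabla F(\xs))\in\HH$. We compare $x$ with a
process $y$ that uses the averaged gradient and noise. We also separate from the
error the effect $q$ of the initial values and the effect $n$ of the local noise:
\begin{align}
y^+&=\Wt y-\eta J\nabla F(y)+J\zeta, & y^{(0)}&=x^{(0)}+q^{(0)},\label{eq:y}\\
q^+&=(I-hM)q+h\eta BPy, & q^{(0)}&=Q^{(0)}/(1-h),\label{eq:q}\\
n^+&=(W-\ell)n-\Lambda\hat z+P\zeta,\quad\hat z^+=\hat z+hMn,
& n^{(0)}&=\hat z^{(0)}=0.\label{eq:n}
\end{align}
The sequences $q,n,\hat z$ take values in $\HH$. Let $\Delta=x-y$ and $G=G(x,y)$.

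\begin{lemma}\label{lem:err}
There are sequences $u\in\R^{Nd}$ and $z\in\HH$ with $u^{(0)}=z^{(0)}=0$ such that
\begin{equation}\label{eq:sys}
u^+=(W-\ell)u-\Lambda z-G+a,\qquad z^+=z+hMPu,\qquad\Delta=u+e,\qquad
\Vert G\Vert\leq c\Vert\Delta\Vert,
\end{equation}
where $e=n-q$ and $a=(\ell-hM)q+h\eta BPy-\eta P(\nabla F(y)-\nabla F(\xs))$.
\end{lemma}

The next lemma is the core of the proof. It uses no independence and nothing
about $F$.

\begin{lemma}\label{lem:stab}
Let square integrable sequences satisfy \eqref{eq:sys}, with $u^{(0)}=z^{(0)}=0$
and arbitrary inputs $e,a\in\HH$. Then
\[
\ph{\Delta}\leq(\kappa+1)\left(0.57\ph{e}+1.7H\right),\qquad\text{where}\quad
H:=\frac{\Gamma}{\gamma}\left(c\ph{e}+\ph{a}\right).
\]
\end{lemma}

\subsubsection{$L^2$ distance between $x^{(k)}$ and the centralized chain}

Let $X^+=X-\eta J\nabla F(X)+J\zeta$ with $X^{(0)}=Jx^{(0)}$. All blocks of $X$
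are equal to one centralized SGLD chain $\overline X$.

\begin{lemma}\label{lem:inputs}
For the inputs in Lemma~\ref{lem:err} and every $k\geq0$,
\[
\Lt{e^{(k)}}\leq1.24\nu+2.2\tau_k,\qquad
\Lt{a^{(k)}}\leq c\nu\sqrt{\frac{\gamma}{\alpha N}}+2\gamma\tau_k .
\]
Moreover, $\Lt{y^{(k)}-X^{(k)}-\Wt^kPx^{(0)}}\leq1.6\tau_k$.
\end{lemma}

By Lemma~\ref{lem:inputs}, \eqref{eq:Gc} and \eqref{eq:phi}, we have
$\ph{e}\leq1.27$ and
\[
H\leq\left(\frac{1.24}{6}+\frac14\right)\sqrt\psi+\frac{2.2/6+2}{100}
\leq0.46\sqrt\psi+0.03\leq0.14+\frac{\psi}{2}.
\]
Lemma~\ref{lem:stab} now gives
$\ph{\Delta}\leq0.97(\kappa+1)(1+\psi)=1.94\kappa$. As
$1.6\tau_K\leq0.016\varphi_K$, we obtain
\begin{equation}\label{eq:L2}
\Lt{x^{(K)}-X^{(K)}-\Wt^KPx^{(0)}}\leq2\kappa\varphi_K .
\end{equation}

\subsubsection{$\Wass$ distance between the centralized chain and $\pi$}

We use \cite[Theorem~1(a)]{DK19}. It states that, if $f$ is $m_1$-strongly convex
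and $m_2$-smooth and $0<t\leq2/(m_1+m_2)$, then the chain
$x_{k+1}=x_k-t\nabla f(x_k)+\sqrt{2t}\,w_{k+1}$, driven by independent standard
Gaussian vectors, satisfies
\[
\Wass(\Law(x_K),\pi)\leq(1-m_1t)^K\,\Wass(\Law(x_0),\pi)+1.65(m_2/m_1)\sqrt{td}.
\]
Take $m_1=N\mu$, $m_2=NL$, $t=\eta/N$, $x_0=\overline x^{(0)}$ and
$w_k=\sqrt N\,\overline w^{(k)}$. By \eqref{eq:sector}, the gradient step is
Lipschitz with constant $1-\ell+c=1-\alpha$. Assumption~\ref{as:noise} then gives
\[
\Lt{\overline X^{(k+1)}-x_{k+1}}^2\leq
(1-\alpha)^2\Lt{\overline X^{(k)}-x_k}^2+\eta^2\sigma^2/N .
\]
Thus $\Lt{\overline X^{(K)}-x_K}^2\leq\eta\sigma^2/(\mu N)$, and
\begin{equation}\label{eq:central}
\Wass\big(\Law(\overline X^{(K)}),\pi\big)\leq
(1-\mu\eta)^K\,\Wass\big(\Law(\overline x^{(0)}),\pi\big)
+\sqrt\eta\left(\frac{\sigma}{\sqrt{\mu N}}+1.65\kappa\sqrt{\frac dN}\right).
\end{equation}

\subsubsection{Completing the proof of Theorem~\ref{thm:main}}

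Since $J\Wt^KP=0$ and $\Vert\Wt^KP\Vert=\rho^K$, the bound \eqref{eq:L2} implies
\[
\Lt{\overline x^{(K)}-\overline X^{(K)}}\leq\frac{2\kappa\varphi_K}{\sqrt N},\qquad
\frac1N\sum_{i=1}^N\Lt{x_i^{(K)}-\overline X^{(K)}}
\leq\frac{2\kappa\varphi_K+\rho^K\Lt{x^{(0)}}}{\sqrt N}.
\]
The quantity $2\kappa\varphi_K/\sqrt N$ equals $\sqrt\eta$ times the first term of
$\mathcal{E}(R_K)$. Adding \eqref{eq:central} proves \eqref{eq:main1} and
\eqref{eq:main2}.\qed

\begin{remark}[Nonsymmetric $B$]\label{rem:nonsym}
Suppose only that $1_N$ is an eigenvector of $B$. Let $B_s$ and $B_a$ be the
symmetric and antisymmetric parts of $PBP$, and define $M$ with $B_s$ in place of
$B$. Theorem~\ref{thm:main} remains true if $M\succ0$ and
$\varsigma:=h\eta\Vert B_a\Vert/\beta\leq1/(150\kappa\Gamma)$. For fixed $B$ and
$h$ this holds for all small $\eta$, because $\beta\to h\gamma$ and
$\Gamma=\mathcal{O}(\eta^{-1/2})$.

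Indeed, Lemma~\ref{lem:err} holds after replacing $BPy$ by $PBPy+B_a\Delta$ in
\eqref{eq:q} and in $a$. The new term adds at most
$h\eta\Vert B_a\Vert\ph{\Delta}/(\theta-1+\beta)\leq1.03\varsigma\ph{\Delta}$ to
$\ph{q}$ and $\ph{e}$, and at most $0.22\gamma\varsigma\ph{\Delta}$ to $\ph{a}$.
Lemma~\ref{lem:stab} gives
$\ph{\Delta}\leq1.94\kappa+3\kappa\Gamma\varsigma\ph{\Delta}$. Hence
$\ph{\Delta}\leq1.98\kappa$, which still yields \eqref{eq:L2}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:counter}}

For admissible parameters we use $W=(I+J)/2$, so that
$\overline\gamma_W=\overline\gamma_{I-W}=1/2$ and $\rho=(1+h)/2$. Uniformly in
$h\leq1/10$ and $N\geq2$, the constant $\eta_0$ is bounded below, and
$\gamma_1\gamma_2$ is bounded above for fixed $\Vert B\Vert$. So all the conditions
of \cite{GIWZ24} hold, for every $N$, if we first choose $\eta$ small, then $B$,
and then $h$ small with $h\gamma_1\gamma_2\leq1/2$. We also use that $\Wass$ is at
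least the distance between the means.

(a) The choice $B=-I/\eta$ gives $M=-\Wt\prec0$, which proves the last assertion.
For the first one, let $x^{(0)}\in\HH$. The vectors $u=\E x$ and
$z=\eta\Lambda^{-1}\E v-hu$ lie in $\HH$ and satisfy
\[
u^+=(W-\alpha)u-\Lambda z,\qquad z^+=z+hMu .
\]
The symmetric operator $t(t+\alpha)\Lambda^{-1}+tI+hM$ on $\HH$ has a negative
eigenvalue at $t=0$ and is positive definite for large $t$. It therefore has a
null vector $y\neq0$ at some $t>0$. Substitution shows that
$\langle y,t\Lambda^{-1}u-z\rangle$ is multiplied by $1+t$ at each step, and its
initial value is positive if $x^{(0)}=y$. If $u$ were bounded, then $z$ would grow
at most linearly, a contradiction. So $\E x^{(K)}$ is unbounded, while $\pi$ is
centered.

(b) Let $d=1$, $\sigma=0$, $B=0$, $\mu=1$, $L=3$ and $x^{(0)}=v^{(0)}=0$. For even
$N$ and $t>0$, let $s_i=(-1)^i$ and $f_i(x)=(2+s_i)(x-t)^2/2$. Then
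$\pi=\mathcal N(t,1/(2N))$ and $\nabla F(\xs)=0$. We have
$\E x_i^{(k)}=t(1+m_k+s_iu_k)$ and $\E v_i^{(k)}=ts_iy_k$, where
\[
\begin{pmatrix}m_k\\u_k\\y_k\end{pmatrix}
=-\mathsf A^k\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
\mathsf A=\begin{pmatrix}1-2\eta&-\eta&0\\-\eta&\rho-2\eta&-\eta\\
-h/2&-h&1-h/2\end{pmatrix}.
\]
These sequences do not depend on $N$ or $t$. At $h=0$ the matrix $\mathsf A$ has
the eigenvalue $1$ and two eigenvalues in $(0,1-\eta]$. For small $h>0$ it thus has
a simple dominant eigenvalue $\lambda>1-\eta$. The first two rows show that a right
eigenvector has nonzero first entry. A left eigenvector $(0,l_2,l_3)$ would
satisfy $\eta l_2+hl_3/2=0$, and the last two columns would then give both
$\lambda=\rho$ and $\lambda=1$, which is impossible. Hence $m_k\sim C\lambda^k$
with $C\neq0$.

Fix any admissible $\delta$. In this example the definitions in \cite{GIWZ24} give
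$K_0=\delta^2/(1-\delta^2)$ and $R_h+R_h'=R^{(0)}+R^{(1)}t^2$, where $R^{(0)}$ and
$R^{(1)}$ do not depend on $t$. The coefficient $R^{(1)}$ is bounded in $N$: it
depends on $N$ only through the constants $\gamma_2$ and $C_2$ of \cite{GIWZ24},
and both decrease with $N$. Fix $K\geq K_0$ with $|m_K|>(1-\eta)^K$. The left sides
of \eqref{eq:orig1} and \eqref{eq:orig2} are at least $|m_K|t$. The right sides are
at most $\big((1-\eta)^K+C'/\sqrt N\big)t+C_N$, where $C'$ depends on neither $N$
nor $t$, and $C_N$ does not depend on $t$. Taking $N$ large and then $t$ large
violates both inequalities.\qed

\section{Conclusion}

In suitable coordinates, generalized EXTRA SGLD is a contraction coupled to a slow
integrator of the disagreement. One stability estimate for this system yields the
Wasserstein bounds of \cite{GIWZ24}, after two necessary corrections to their
statement. It also shows that the initialization and the local gradients at the
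minimizer affect only a geometrically decaying term.

\begin{thebibliography}{BGKZZ25}

\bibitem[BGKZZ25]{BGKZZ25}
W.~U. Bajwa, M.~G\"urb\"uzbalaban, M.~A. Kutbay, L.~Zhu, and M.~Zulqarnain.
DIGing--SGLD: Decentralized and scalable Langevin sampling over time-varying
networks. arXiv:2511.12836, 2025.

\bibitem[DK19]{DK19}
A.~S. Dalalyan and A.~Karagulyan.
User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient.
\emph{Stochastic Processes and their Applications}, 129(12):5278--5311, 2019.

\bibitem[GGHZ21]{GGHZ21}
M.~G\"urb\"uzbalaban, X.~Gao, Y.~Hu, and L.~Zhu.
Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo.
\emph{Journal of Machine Learning Research}, 22(239):1--69, 2021.

\bibitem[GIWZ24]{GIWZ24}
M.~G\"urb\"uzbalaban, M.~R. Islam, X.~Wang, and L.~Zhu.
Generalized EXTRA stochastic gradient Langevin dynamics. arXiv:2412.01993, 2024.

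\bibitem[Jak19]{Jak19}
D.~Jakoveti\'c.
A unification and generalization of exact distributed first-order methods.
\emph{IEEE Transactions on Signal and Information Processing over Networks},
5(1):31--46, 2019.

\bibitem[LM25]{LM25}
E.~G. Larsson and N.~Michelusi.
Unified analysis of decentralized gradient descent: a contraction mapping
framework. arXiv:2503.14353, 2025.

\bibitem[LRP16]{LRP16}
L.~Lessard, B.~Recht, and A.~Packard.
Analysis and design of optimization algorithms via integral quadratic constraints.
\emph{SIAM Journal on Optimization}, 26(1):57--95, 2016.

\bibitem[Nes04]{Nes04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[NOS17]{NOS17}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying
graphs. \emph{SIAM Journal on Optimization}, 27(4):2597--2633, 2017.

\bibitem[SLWY15]{SLWY15}
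W.~Shi, Q.~Ling, G.~Wu, and W.~Yin.
EXTRA: An exact first-order algorithm for decentralized consensus optimization.
\emph{SIAM Journal on Optimization}, 25(2):944--966, 2015.

\bibitem[SVL20]{SVL20}
A.~Sundararajan, B.~Van Scoy, and L.~Lessard.
Analysis and design of first-order distributed optimization algorithms over
time-varying graphs. \emph{IEEE Transactions on Control of Network Systems},
7(4):1597--1608, 2020.

\bibitem[Zam66]{Zam66}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Parts I
and II. \emph{IEEE Transactions on Automatic Control}, 11, 1966.

\end{thebibliography}

\appendix

\section{Proofs of the Key Technical Results}

\subsection{Proof of Lemma~\ref{lem:err}}

Substituting \eqref{eq:x} into \eqref{eq:v} gives
$\eta(v^+-v)=h\Lambda(x^+-\Wt x+\eta Bx)$. Since $Px=Py+P\Delta$ and
$Py^+=\Wt Py$, this reads
\[
Q^+-Q=h(Px^+-Px+MPx)=h(P\Delta^+-P\Delta)+hMP\Delta+h\eta BPy .
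\]
Set $u=\Delta+q-n$ and $z=Q-hP\Delta-q-\hat z$. Both vanish at $k=0$, because
$\Delta^{(0)}=-q^{(0)}$. The last display, \eqref{eq:q} and \eqref{eq:n} give
$z^+=z+hMPu$.

Next, subtract \eqref{eq:y} from \eqref{eq:x} and use \eqref{eq:sector}:
\[
\Delta^+=(\Wt-\ell)\Delta-\Lambda Q-G-\eta P(\nabla F(y)-\nabla F(\xs))+P\zeta .
\]
As $\Wt-h\Lambda=W$, the first two terms equal
$(W-\ell)\Delta-\Lambda(z+q+\hat z)$. Adding $q^+-n^+$ gives the equation for $u$,
with $a=q^+-(1-\ell)q-\eta P(\nabla F(y)-\nabla F(\xs))$. By \eqref{eq:q}, this is
the stated $a$.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}

\paragraph{Step 1: four one-step inequalities.}
Let $p=Pu+z$. By \eqref{eq:sys},
\[
Ju^+=(1-\ell)Ju-JG,\qquad p^+=Wp+b,\qquad z^+=(I-hM)z+hMp,
\]
where $b=(hM-\ell)Pu-PG+a$. Write $\Vert z\Vert_*^2=\langle z,(hM)^{-1}z\rangle$
and $|p|^2=\langle p,(I-\Wt)p\rangle/\gamma$, so that $|p|\geq\Vert p\Vert$. We
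claim that
\begin{align}
\ell\Vert Ju^+\Vert^2+\Vert PG\Vert^2
&\leq(1-r)\ell\Vert Ju\Vert^2+c^2\Vert Pu+e\Vert^2,\label{eq:i1}\\
\Vert p^+\Vert^2+\tfrac56\gamma|p|^2
&\leq(1-r)\Vert p\Vert^2+\Vert b\Vert^2/\gamma,\label{eq:i2}\\
\Vert z^+\Vert_*^2+\tfrac{21}{22}\Vert Pu\Vert^2
&\leq(1-r)\Vert z\Vert_*^2+\Vert p\Vert^2,\label{eq:i3}\\
\Vert z^+\Vert^2&\leq(1-r)\Vert z\Vert^2+r\Gamma^2|p|^2.\label{eq:i4}
\end{align}

For \eqref{eq:i1}, convexity of the square gives
$\ell\Vert Ju^+\Vert^2\leq(1-\ell)\ell\Vert Ju\Vert^2+\Vert JG\Vert^2$. Now use
$\Vert JG\Vert^2+\Vert PG\Vert^2\leq c^2\Vert Ju\Vert^2+c^2\Vert Pu+e\Vert^2$ and
$c^2\leq\ell(\ell-\alpha)$.

For \eqref{eq:i2}, work in an eigenbasis of $W$ on $\HH$. Let $w$ be an eigenvalue,
and let $\widetilde w\in(0,\rho]$ be the corresponding eigenvalue of $\Wt$, so that
$w\leq\widetilde w$. In this coordinate, convexity gives
$(wp+b)^2\leq|w|p^2+b^2/(1-|w|)$, and $1-|w|\geq\gamma$. The number
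$|w|+\frac56(1-\widetilde w)$ is at most $1-\gamma/6$ if $w\geq0$, and at most
$\frac1{22}+\frac56$ if $w<0$. Both bounds are at most $1-r$, since
$r\leq\ell\leq\frac\gamma6\wedge\frac1{24}$.

For \eqref{eq:i3}, expand $z^+=z+hMPu$ to get
\[
\Vert z^+\Vert_*^2=\Vert z\Vert_*^2+\Vert p\Vert^2-\Vert z\Vert^2-\Vert Pu\Vert^2
+\langle Pu,hMPu\rangle,
\]
and use $rI\preceq hM\preceq I/22$.

For \eqref{eq:i4}, convexity in an eigenbasis of $M$ gives
$\Vert z^+\Vert^2\leq\langle z,(I-hM)z\rangle+\langle p,hMp\rangle$. The last term
is at most $\chi\beta|p|^2\leq r\Gamma^2|p|^2$.

\paragraph{Step 2: the dual error.}
Fix $m\leq K$. For a sequence $y$ let
$[y]^2=\sum_{k<m}(1-r)^{m-1-k}\,\E\Vert y^{(k)}\Vert^2$, and let $\Pi=[\,|p|\,]$.
Sum \eqref{eq:i1}--\eqref{eq:i4} with these weights and take expectations. The sums
telescope and the initial values are zero, so
\[
[PG]\leq c[Pu]+c[e],\qquad\sqrt{5/6}\,\gamma\Pi\leq[b],\qquad
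[Pu]\leq\sqrt{22/21}\,\Pi,\qquad\Lt{z^{(m)}}\leq\sqrt r\,\Gamma\Pi .
\]
Both $\Vert hM-\ell\Vert$ and $c$ are at most $\gamma/6$, so the first inequality
gives $[b]\leq\frac\gamma3[Pu]+c[e]+[a]$. Since
$\sqrt{5/6}-\frac13\sqrt{22/21}>\frac47$, the next two give
$\Pi\leq\frac{7}{4\gamma}(c[e]+[a])$. By \eqref{eq:phi}, every sequence satisfies
\[
[y]^2\leq\frac{\ph{y}^2\varphi_m^2}{\theta^2-1+r}
\leq\frac{20}{19r}\ph{y}^2\varphi_m^2 .
\]
Therefore $\ph{z}\leq\frac74\sqrt{20/19}\,H\leq1.8H$.

\paragraph{Step 3: the primal error.}
Adding the two recursions in \eqref{eq:sys} gives
\[
(u+z)^+=(W-\ell)(u+z)-G+(\ell z+hMPu+a).
\]
The operator $W-\ell$ has norm $1-\ell$. It has norm at most $\rho$ on $\HH$, which
contains the last bracket. Unrolling the recursion, we get
\[
\ph{u+z}\leq\frac{c\ph{\Delta}}{\theta-1+\ell}
+\frac{\ell\ph{z}+\ep\ph{Pu}+\ph{a}}{\theta-\rho}.
\]
We have $\Delta=(u+z)+e-z$ and $\ph{Pu}\leq\ph{\Delta}+\ph{e}$. Since
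$1-\theta\leq\alpha/40\leq\gamma/240$, it follows that
\[
\ph{\Delta}\leq\frac{\kappa-1}{\kappa+0.95}\ph{\Delta}
+\frac{240}{239}\left(0.3H+\frac{\ph{\Delta}+\ph{e}}{22\kappa}+H\right)
+\ph{e}+1.8H .
\]
The total coefficient of $\ph{\Delta}$ on the right is at most
$1-1.85/(\kappa+1)$. The other terms add up to at most $1.05\ph{e}+3.11H$, and the
lemma follows.\qed

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:par}}

Table~\ref{tab} shows that $g\leq\rho^2\wedge(1-\rho^2)\leq\frac12\wedge2\gamma$.
Hence $\ell\leq\frac{g}{12}\leq\frac1{24}\wedge\frac\gamma6$. Dropping positive
terms from $\gamma_1$ and $\gamma_2$, we get from \eqref{eq:hyp} that
\[
h\kappa\left(1+\Vert B\Vert^2/L\right)\left(1+8\kappa^2/N^2\right)
\leq g(1-\overline\gamma_W)/12 .
\]
In particular $h\leq g/12\leq1/24$, and so
$1-\overline\gamma_W\leq1-\lambda_2^W=\gamma/(1-h)\leq24\gamma/23$. From
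$1/L\geq12\eta\geq12\eta^2$ we get
$1+\eta\Vert B\Vert\leq\frac{49}{48}(1+\Vert B\Vert^2/L)$. Thus
$\ep\kappa(1+8\kappa^2/N^2)\leq\gamma/22$. Since
$1+8\kappa^2/N^2\geq1\vee(5\kappa/N)$,
\begin{equation}\label{eq:eps}
\ep\kappa\leq\gamma/22,\qquad\ep\kappa^2\leq\gamma N/110 .
\end{equation}
As $\Wt\succ0$, we have $W\succ-\frac{h}{1-h}I$. So the eigenvalues of $W$ on $\HH$
lie in $[-g/11,\rho]$, which gives the claims on $W$ and $W-\ell$. From
$0\prec hM\preceq\ep I\preceq\frac{\ep}{\gamma}(I-\Wt)$ we get
$\Vert hM-\ell\Vert\leq\gamma/6$ and $\chi\beta\leq\ep$. The latter implies
$\chi\beta\leq r\Gamma^2$.

It remains to prove \eqref{eq:Gc}. Let $\alpha_0=\eta_0\mu$. Since
$A\geq8\mu\kappa^2(\kappa-1)/N^2$, we have $\alpha_0(\kappa+1)\leq\gamma/3$ and
$\alpha_0\kappa^2(\kappa-1)\leq\gamma N^2/8$. The product of these two bounds gives
$\alpha_0(\kappa^2-1)\leq\gamma N/4$. By \eqref{eq:eps}, the number
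$\bar\alpha=\alpha_0\vee\ep$ therefore satisfies
$\bar\alpha(\kappa+1)\leq\gamma/3$ and $\bar\alpha(\kappa^2-1)\leq\gamma N/4$.
Finally $\Gamma^2\alpha\leq\omega\bar\alpha$ and $c=\alpha(\kappa-1)/2\leq\gamma/6$,
so
\[
\Gamma^2c^2\leq\frac{\omega\psi}{4}\,\alpha\bar\alpha(\kappa^2-1)
\leq\omega\psi\left(\frac{\gamma^2}{36}\wedge\frac{\alpha\gamma N}{16}\right).
\]
This is \eqref{eq:Gc}.\qed

\subsection{Proof of Lemma~\ref{lem:inputs}}

\paragraph{The noise.}
Run \eqref{eq:n} without $\zeta$ from $(n,\hat z)=(Pb,0)$, and write $T_kb$ for the
value of $n$ at time $k$. This defines $N\times N$ matrices $T_k$. Along this
trajectory $p=n+\hat z$ satisfies $p^+=Wp+(hM-\ell)n$, and \eqref{eq:i3} holds with
$(n,\hat z)$ in place of $(Pu,z)$. Summing \eqref{eq:i3} over $k<m$ and then using
Young's convolution inequality, we get
\[
\sqrt{\tfrac{21}{22}}\Big(\sum_{k<m}\Vert T_kb\Vert^2\Big)^{1/2}
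\leq\Big(\sum_{k<m}\Vert p^{(k)}\Vert^2\Big)^{1/2}
\leq\frac{\Vert b\Vert}{\sqrt{1-\rho^2}}
+\frac16\Big(\sum_{k<m}\Vert T_kb\Vert^2\Big)^{1/2}.
\]
Hence $\sum_k\Vert T_kb\Vert^2\leq1.24^2\Vert b\Vert^2/(1-\rho^2)$. The solution of
\eqref{eq:n} itself is $n^{(k)}=\sum_{j<k}T_{k-1-j}\zeta^{(j)}$, and the blocks
$\zeta_i^{(j)}$ are orthogonal in $L^2$. With $\Vert\cdot\Vert_F$ the Frobenius norm
of an $N\times N$ matrix,
\[
\Lt{n^{(k)}}^2\leq\eta S\sum_{j\geq0}\Vert T_j\Vert_F^2\leq1.24^2\nu^2 .
\]

\paragraph{The initial values.}
We have $\Lt{q^{(0)}}\leq\frac{\eta}{\gamma}\Lt{v^{(0)}+\nabla F(\xs)}\leq\tau_0$
and $Py^{(k)}=\Wt^k(Px^{(0)}+q^{(0)})$. Since $\eta(L+h\Vert B\Vert)\leq\gamma$,
\begin{equation}\label{eq:Py}
(L+h\Vert B\Vert)\Lt{Py^{(k)}}\leq\rho^kV .
\end{equation}
By \eqref{eq:q} and \eqref{eq:sector},
\[
\Vert q^+\Vert\leq(1-r)\Vert q\Vert+h\eta\Vert B\Vert\Vert Py\Vert,\qquad
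\Vert Jy^+-X^+\Vert\leq(1-r)\Vert Jy-X\Vert+c\Vert Py\Vert .
\]
Now $c\leq\eta L/2$ and
$\sum_{j<k}(1-r)^{k-1-j}\rho^j\leq(1-r)^k/(\gamma-r)\leq1.2\,\theta^k/\gamma$. Thus
\[
\Lt{q^{(k)}}\leq2.2\tau_k,\qquad\Lt{Jy^{(k)}-X^{(k)}}\leq0.6\tau_k .
\]
This proves the bound on $e=n-q$. It also proves the last claim of the lemma,
because $y^{(k)}-X^{(k)}-\Wt^kPx^{(0)}=Jy^{(k)}-X^{(k)}+\Wt^kq^{(0)}$.

\paragraph{The input $a$.}
By \eqref{eq:sector} and Assumption~\ref{as:noise},
$\Lt{X^+-\xs}^2\leq(1-\alpha)^2\Lt{X-\xs}^2+\eta S$. Since $1+\rho\leq2-\alpha$,
this gives
\[
\Lt{X^{(k)}-\xs}\leq\theta^k\Lt{x^{(0)}-\xs}+\nu\sqrt{\gamma/(\alpha N)} .
\]
Writing $\eta P(\nabla F(y)-\nabla F(\xs))=\ell Py+PG(y,\xs)$ and using
$\ell+c=\eta L$, we find
\[
\Vert a\Vert\leq\tfrac{\gamma}{6}\Vert q\Vert+\eta(L+h\Vert B\Vert)\Vert Py\Vert
+c\Vert Jy-X\Vert+c\Vert X-\xs\Vert .
\]
With \eqref{eq:Py} and the bounds above, we conclude that
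\[
\Lt{a^{(k)}}\leq\left(\frac{2.2}{6}+1+\frac{0.6}{6}+\frac12\right)\gamma\tau_k
+c\nu\sqrt{\frac{\gamma}{\alpha N}} .
\]
The bracket is less than $2$, which completes the proof.\qed

\end{document}
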